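# A Short Convergence Proof for the Parallel Inertial Proximal Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pesquet and Pustelnik proved the weak convergence of a Douglas-Rachford algorithm with inertia parameters for finding a zero of the sum of two maximally monotone operators in a Hilbert space. They assume that a zero exists, that the errors are summable, and that the relaxation parameters are nonincreasing in $]0,2[$ and bounded away from $0$. We give a short proof under the same assumptions. It rests on one identity for the nonexpansive operator that applies the two reflected resolvents side by side and exchanges the results. The governing sequence and the resolvent outputs are shown to converge in the same step, so no limit theorem for the graphs of monotone operators is needed. Convergence of the parallel algorithms follows when the subspace onto which they project is closed.

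**Keywords:** Douglas-Rachford splitting, inertia, nonexpansive operators, weak convergence.

**Mathematical Subject Classifications:** 47H05, 47H09, 47N10, 65K10.

## 1 Introduction

Many parallel methods in convex optimization come from applying the Douglas-Rachford algorithm [11] in a product space to the problem

$$\text{find } x \text{ such that } 0\in Ax+Bx, \tag{1.1}$$

where $A$ and $B$ are maximally monotone. Pesquet and Pustelnik [14] introduced a version with inertia parameters, from which they recovered the methods of [9] and [15]. Their analysis is built on one convergence theorem [14, Propositions 3.3 and 3.5].

The proof in [14] has two stages. The first establishes weak convergence of the governing sequence. It uses two auxiliary operators depending on the parameters, a subspace that singles out the inertial components, and a quasi-Fejér lemma. Since resolvents are not weakly continuous, a second stage is needed for the resolvent outputs, which are the sequences that approach a solution. That stage invokes a limit theorem for graphs of maximally monotone operators [1, Corollary 3]. Even without inertia, convergence of the resolvent outputs was settled only by Svaiter [16], and shorter proofs were later given in [2, 5, 6, 17]. For the full inertial theorem, we know of no proof other than the original one.

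The proof given here has a single stage. It uses the operator

$$Q\colon (t,w)\mapsto (R_{\gamma B}w,\;R_{\gamma A}t), \tag{1.2}$$

where $R_{\gamma A}$ and $R_{\gamma B}$ are the reflected resolvents. This operator is plainly nonexpansive, and it depends neither on the inertia nor on the relaxation. Expanding its nonexpansiveness inequality gives the energy estimate. Moreover, the first resolvent output is the midpoint of the two variables, up to the error term. It is therefore a *linear* function of them and passes to weak limits.

Section 2 fixes the notation. Section 3 proves the theorem under exactly the assumptions of [14]. Sections 4 and 5 derive the results on parallel algorithms, with a closedness condition that is used implicitly in [14] and cannot be omitted. Section 6 compares the argument with earlier ones and credits its ingredients.

## 2 Notation

Let $\mathcal H_1,\dots,\mathcal H_m$ be real Hilbert spaces and let $\omega_1,\dots,\omega_m>0$. The space $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_m$ carries the scalar product $\langle x\mid y\rangle=\sum_i\omega_i\langle x_i\mid y_i\rangle_i$ and the associated norm $\|\cdot\|$. On $\mathcal H\times\mathcal H$ we use the norm $(\|t\|^2+\|w\|^2)^{1/2}$. Weak convergence is written $\rightharpoonup$, and cluster points are always weak sequential cluster points.

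The resolvent $J_M$ and the reflected resolvent $R_M$ of a maximally monotone operator $M$ are defined by

$$x=J_Mt\iff t-x\in Mx,\qquad R_M=2J_M-\mathrm{Id}.$$

The main proof uses two standard facts (see [3]).

- The operators $J_M$ and $R_M$ are single-valued, everywhere defined and nonexpansive (Minty [12]).
- A bounded sequence in a Hilbert space with at most one cluster point converges weakly.

For a closed subspace $V$, we write $P_V$ for the projection, $\iota_V$ for the indicator function and $N_V=\partial\iota_V$ for the normal cone operator. The last is maximally monotone, equals $V^\perp$ on $V$ and is empty elsewhere, and $J_{\gamma N_V}=P_V$ for $\gamma>0$.

## 3 Convergence of the inertial Douglas-Rachford algorithm

Let $A_i$ be maximally monotone on $\mathcal H_i$ for each $i$, let $Ax=A_1x_1\times\dots\times A_mx_m$, let $B$ be maximally monotone on $\mathcal H$, and let $\gamma>0$. The resolvent of $\gamma A$ acts componentwise. Both reflected resolvents are nonexpansive, and hence so is the operator $Q$ of (1.2).

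For a pair $(t,w)$ with *midpoint* $x=(t+w)/2$, the definitions give

$$(t,w)\in\operatorname{Fix}Q\iff x=J_{\gamma A}t=J_{\gamma B}w\iff \big(t-x\in\gamma Ax\ \text{ and }\ x-t\in\gamma Bx\big). \tag{3.1}$$

Thus the zeros of $A+B$ are exactly the midpoints of the fixed points of $Q$.

We need Browder's demiclosedness principle [7], whose classical proof is included for completeness.

**Lemma 3.1** *If $z_n\rightharpoonup z$ and $z_n-Qz_n\to0$, then $Qz=z$.*

*Proof.* The sequence is bounded and $\|z_n-Qz\|\le\|z_n-Qz_n\|+\|z_n-z\|$. Hence $\|z-Qz\|^2=\lim\big(\|z_n-Qz\|^2-\|z_n-z\|^2\big)\le0$. □

The following statement combines Propositions 3.3 and 3.5 of [14].

**Proposition 3.2** *Let $\varepsilon_1,\dots,\varepsilon_m\in[0,1[$, let $t_0,p_{-1}\in\mathcal H$, let $(a_n)$ and $(b_n)$ be sequences in $\mathcal H$, and let $(\lambda_n)$ be a real sequence. For $n=0,1,\dots$, set*

$$
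\left\lfloor
\begin{array}{l}
p_{i,n}=J_{\gamma(1-\varepsilon_i)A_i}\big((1-\varepsilon_i)t_{i,n}+\varepsilon_ip_{i,n-1}\big)+a_{i,n}\qquad(1\le i\le m)\\
q_n=J_{\gamma B}(2p_n-t_n)\\
t_{n+1}=t_n+\lambda_n(q_n+b_n-p_n).
\end{array}
\right. \tag{3.2}
$$

*Assume that*

(i) $\operatorname{zer}(A+B)\ne\varnothing$;

(ii) $0<\underline\lambda\le\lambda_{n+1}\le\lambda_n<2$ *for some $\underline\lambda$ and all $n$*;

(iii) $\sum_n(\|a_n\|+\|b_n\|)<+\infty$.

*Then $(t_n)$ has a weak limit $\widetilde t$, the point $\widetilde x=J_{\gamma A}\widetilde t$ is a zero of $A+B$, and both $(p_n)$ and $(q_n)$ converge weakly to $\widetilde x$.*

*Proof.* Let $D$ multiply the $i$-th component by $\varepsilon_i/(1-\varepsilon_i)$, and define the seminorm $|x|=\|D^{1/2}x\|$. Put

$$x_n=p_n-a_n,\qquad w_n=2x_n-t_n,\qquad d_n=x_n-p_{n-1},\qquad r_n=x_n-J_{\gamma B}w_n.$$

The first line of (3.2) says that $(1-\varepsilon_i)(t_{i,n}-x_{i,n})-\varepsilon_id_{i,n}\in\gamma(1-\varepsilon_i)A_ix_{i,n}$. Dividing by $1-\varepsilon_i$ gives $x_n=J_{\gamma A}(t_n-Dd_n)$. Consequently,

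$$Q(t_n-Dd_n,\;w_n)=(t_n-2r_n,\;w_n+Dd_n). \tag{3.3}$$

*Step 1: the energy estimate.* By (i), $Q$ has fixed points. Let $z=(t,w)$ be any of them, with midpoint $x$. By (3.3) and nonexpansiveness,

$$\|t_n-t-2r_n\|^2+\|w_n-w+Dd_n\|^2\le\|t_n-t-Dd_n\|^2+\|w_n-w\|^2.$$

Expand the squares and use $(t_n-t)+(w_n-w)=2(x_n-x)$ to get

$$\|r_n\|^2\le\langle r_n\mid t_n-t\rangle-\langle Dd_n\mid x_n-x\rangle. \tag{3.4}$$

Define nonnegative numbers $\rho_n=\rho_n(z)$ and $\sigma_n$ by

$$\rho_n^2=\|t_n-t\|^2+\lambda_n|p_{n-1}-x|^2,\qquad \sigma_n^2=\|t_n-\lambda_nr_n-t\|^2+\lambda_n|x_n-x|^2.$$

Since $p_{n-1}-x=(x_n-x)-d_n$, inequality (3.4) yields

$$
\begin{aligned}
\rho_n^2-\sigma_n^2&=2\lambda_n\big(\langle r_n\mid t_n-t\rangle-\langle Dd_n\mid x_n-x\rangle\big)-\lambda_n^2\|r_n\|^2+\lambda_n|d_n|^2\\
&\ge\lambda_n(2-\lambda_n)\|r_n\|^2+\lambda_n|d_n|^2.
\end{aligned} \tag{3.5}
$$

*Step 2: the residuals vanish.* As $q_n=J_{\gamma B}(w_n+2a_n)$, we have

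$$\|q_n-p_n+r_n\|=\tfrac12\|R_{\gamma B}(w_n+2a_n)-R_{\gamma B}w_n\|\le\|a_n\|. \tag{3.6}$$

So $t_{n+1}$ lies within $2\|a_n\|+2\|b_n\|$ of $t_n-\lambda_nr_n$, while $p_n=x_n+a_n$. The triangle inequality and $\lambda_{n+1}\le\lambda_n<2$ give

$$\rho_{n+1}-e_n\le\sigma_n\le\rho_n,\qquad\text{where } e_n=2\big(\|a_n\|+\|b_n\|+|a_n|\big).$$

By (iii), $(e_n)$ is summable, and $\rho_n+\sum_{k\ge n}e_k$ is nonincreasing. Therefore $\rho_n$ and $\sigma_n$ converge to a common limit $\ell(z)$. By (ii), the two coefficients in the last line of (3.5) are at least $\underline\lambda(2-\lambda_0)$ and $\underline\lambda$. Hence

$$r_n\to0\qquad\text{and}\qquad Dd_n\to0. \tag{3.7}$$

*Step 3: weak convergence.* The sequence $(t_n)$ is bounded because $\|t_n-t\|\le\rho_n$. So are $x_n=J_{\gamma A}(t_n-Dd_n)$ and $w_n$. By (3.3), (3.7) and Lemma 3.1, every cluster point of $(t_n,w_n)$ is a fixed point of $Q$.

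Let $z=(t,w)$ and $z'=(t',w')$ be two cluster points, with midpoints $x$ and $x'$. Expanding and dropping the term $\lambda_n|x-x'|^2$, we obtain

$$\rho_n(z')^2-\rho_n(z)^2\ge\|t-t'\|^2+2\langle t_n-t\mid t-t'\rangle+2\lambda_n\langle Dp_{n-1}-Dx\mid x-x'\rangle.$$

Along a subsequence converging weakly to $z$, we have $t_n\rightharpoonup t$ and $Dp_{n-1}=Dx_n-Dd_n\rightharpoonup Dx$. Thus $\ell(z')^2-\ell(z)^2\ge\|t-t'\|^2$. Exchanging $z$ and $z'$ and adding shows that $t=t'$. Then $w=R_{\gamma A}t=w'$.

It follows that $(t_n,w_n)$ converges weakly to some $(\widetilde t,\widetilde w)\in\operatorname{Fix}Q$. Taking midpoints and using (3.1) gives $x_n\rightharpoonup J_{\gamma A}\widetilde t\in\operatorname{zer}(A+B)$. Finally, $p_n-x_n\to0$ by (iii), and $q_n-p_n\to0$ by (3.6) and (3.7). □

**Remark 3.3**

(i) The product structure served only to obtain $x_n=J_{\gamma A}(t_n-Dd_n)$. The same proof applies to any maximally monotone $A$ and any bounded, self-adjoint, positive semidefinite $D$, with the first line of (3.2) replaced by $p_n-a_n\in(\mathrm{Id}+D+\gamma A)^{-1}(t_n+Dp_{n-1})$.

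(ii) Assumption (ii) cannot be replaced by $\eta\le\lambda_n\le2-\eta$ for some $\eta>0$. Take $\mathcal H=\mathbb R$, $A=0$, $B=N_{\{0\}}$, $\varepsilon\in\,]1/2,1[$ and no errors. Then

$$p_n=(1-\varepsilon)t_n+\varepsilon p_{n-1},\qquad t_{n+1}=t_n-\lambda_np_n,$$

which we write as $(t_{n+1},p_n)=M_{\lambda_n}(t_n,p_{n-1})$. The powers $M_0^k$ tend to $P\colon(t,p)\mapsto(t,t)$, and $PM_2^2(1,1)=(1-4\varepsilon)(1,1)$ with $|1-4\varepsilon|>1$. By continuity, $M_\eta^kM_{2-\eta}^2$ has spectral radius greater than $1$ for some large $k$ and small $\eta>0$. The corresponding periodic sequence $(\lambda_n)$ produces unbounded iterates from some initial point.

## 4 Sums of several maximally monotone operators

Let $E$ be a closed subspace of a real Hilbert space $\mathcal G$, and let $L_i\colon\mathcal G\to\mathcal H_i$ be bounded and linear. Put $Ly=(L_1y,\dots,L_my)$, so that $L^*x=\sum_i\omega_iL_i^*x_i$. The problem is to

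$$\text{find } y\in E\ \text{ such that }\ \Big(\sum_{i=1}^m\omega_iL_i^*A_i(L_iy)\Big)\cap E^\perp\ne\varnothing. \tag{4.1}$$

The parallel algorithm of [14] starts from $t_0,p_{-1}\in\mathcal H$ and $y_0\in\operatorname{Argmin}_{y\in E}\|Ly-t_0\|$, and iterates

$$
\left\lfloor
\begin{array}{l}
p_n\text{ as in (3.2)}\\
c_n\in\operatorname{Argmin}_{y\in E}\|Ly-p_n\|\\
t_{n+1}=t_n+\lambda_n\big(L(2c_n-y_n)-p_n\big)\\
y_{n+1}=y_n+\lambda_n(c_n-y_n).
\end{array}
\right. \tag{4.2}
$$

**Proposition 4.1** *Assume that (4.1) has a solution, that $(\lambda_n)$ satisfies Assumption* (ii) *of Proposition 3.2, and that $\sum_n\|a_n\|<+\infty$.*

(i) *If $L(E)$ is closed, then $(Ly_n)$, $(Lc_n)$ and $(p_n)$ converge weakly to $L\widetilde y$ for some solution $\widetilde y$ of (4.1).*

(ii) *If $L^*L=\sum_i\omega_iL_i^*L_i$ is an isomorphism, then $L(E)$ is closed and $y_n\rightharpoonup\widetilde y$.*

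*Proof.* (i) Set $V=L(E)$ and $B=N_V$. Since $u\in V^\perp$ if and only if $L^*u\in E^\perp$, the zeros of $A+B$ are the images under $L$ of the solutions of (4.1).

We have $Lc_n=P_Vp_n$ and $Ly_0=P_Vt_0$. If $Ly_n=P_Vt_n$, then

$$P_Vt_{n+1}=Ly_n+\lambda_n(Lc_n-Ly_n)=Ly_{n+1}.$$

By induction, $L(2c_n-y_n)=P_V(2p_n-t_n)=q_n$ for all $n$. So (4.2) is an instance of (3.2) with $b_n=0$, and $p_n$ and $q_n$ converge weakly to $L\widetilde y$ for some solution $\widetilde y$. The same then holds for $Lc_n=P_Vp_n$ and $Ly_n=2Lc_n-q_n$.

(ii) The operator $(L^*L)^{-1}L^*$ is a bounded left inverse of $L$, so $L(E)$ is closed. Applying it to $Ly_n\rightharpoonup L\widetilde y$ gives the claim. □

**Remark 4.2**

(i) As observed in [14], one may append a component with $A_{m+1}=0$, $L_{m+1}=\mathrm{Id}$, $\omega_{m+1}=\alpha>0$, and no inertia or error. Case (ii) then always applies, which gives [14, Proposition 4.3].

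(ii) In [14, Section 4] each $L_i(E)$ is assumed closed, but the proof projects onto $L(E)$. Closedness of the individual $L_i(E)$ is not enough. Let $E=\mathcal G=\ell^2\times\ell^2$, $L_1(u,v)=u$ and $L_2(u,v)=u+Kv$, where $K$ is bounded with nonclosed range. Both $L_i$ are onto, but $L(E)$ is not closed. There is therefore an absolutely summable sequence $(a_n)$ in $L(E)$ whose sum lies outside $L(E)$. With $A_i=0$, $\varepsilon_i=0$, $\lambda_n=1$ and $t_0=0$, algorithm (4.2) gives $p_n=a_0+\dots+a_n$, whose limit is not of the form $L\widetilde y$.

## 5 Application to convex minimization

Let each $f_i\colon\mathcal H_i\to\,]-\infty,+\infty]$ be proper, lower semicontinuous and convex, and put $f(x)=\sum_if_i(x_i)$. We wish to

$$\underset{y\in E}{\text{minimize}}\ \ \sum_{i=1}^mf_i(L_iy). \tag{5.1}$$

Run (4.2) with $\gamma=1$ and the maximally monotone operators $A_i=\omega_i^{-1}\partial f_i$. The resolvents in its first line are then the proximity operators of $(1-\varepsilon_i)f_i/\omega_i$. Below, $\operatorname{sri}$ denotes the strong relative interior.

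**Proposition 5.1** *Assume that (5.1) has a solution, that $L(E)$ is closed, and that $0\in\operatorname{sri}(L(E)-\operatorname{dom}f)$. Let $(\lambda_n)$ and $(a_n)$ be as in Proposition 4.1. Then $(Ly_n)$, $(Lc_n)$ and $(p_n)$ converge weakly to $L\widetilde y$ for some solution $\widetilde y$ of (5.1). If $L^*L$ is an isomorphism, then $y_n\rightharpoonup\widetilde y$.*

*Proof.* For the weighted scalar product, $A=\partial f$. The sum rule [3, Corollary 16.48] states that $\partial(f+g)=\partial f+\partial g$ for proper lower semicontinuous convex functions with $0\in\operatorname{sri}(\operatorname{dom}g-\operatorname{dom}f)$. With $g=\iota_{L(E)}$, it shows that the zeros of $A+N_{L(E)}$ are the minimizers of $f$ on $L(E)$. Hence (4.1) and (5.1) have the same solutions, and Proposition 4.1 applies. □

## 6 Connections with earlier convergence proofs

**The original proof.** Section 3 replaces Lemmas 3.1 and 3.2 and the proofs of Propositions 3.3 and 3.5 in [14], that is, formulas (3.3)–(3.64) there. Three parts of that argument are no longer needed:

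- the construction of a parameter-dependent operator and the proof that it is nonexpansive in an adapted norm;
- the separation of the components with $\varepsilon_i=0$ from the others;
- the whole second stage, including its appeal to [1].

The linear rate and the reformulations of the algorithm in [14] are separate results and are not revisited here.

**Proofs for special cases.** The arguments of [2], [5, Section 6] and [17] concern the algorithm without inertia, relaxation or errors. Each passes to the limit in the graphs of the operators. This is done through [1, Corollary 3] in [17], through a multi-operator demiclosedness principle in [2], and through a computation in the graph of $A\times B$ in [5].

With $Q$, the ordinary demiclosedness principle suffices. Indeed, suppose that $t_n\rightharpoonup t$ and $t_n-R_{\gamma B}R_{\gamma A}t_n\to0$. By Lemma 3.1, the only possible cluster point of the bounded sequence $(t_n,R_{\gamma A}t_n)$ is $(t,R_{\gamma A}t)$. Hence $J_{\gamma A}t_n\rightharpoonup J_{\gamma A}t$.

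The theory of degenerate preconditioned proximal point methods [6] covers (3.2) when $\lambda_n\equiv1$ and there are no errors. For this, one adds $D$ to the first diagonal block of the Douglas-Rachford preconditioner used there. That route requires the general convergence theorem of [6] and the maximal monotonicity of a primal-dual operator. Its relaxed scheme converges for all $\lambda_n\in[\eta,2-\eta]$, so by Remark 3.3(ii) it differs from the relaxed inertial algorithm.

**Borrowed ingredients.** The energy $\rho_n$ and estimate (3.5) appear in equivalent form in [14], and the reductions in Sections 4 and 5 follow that paper. For $D=0$, inequality (3.4) goes back to [11]. Step 2 is the usual quasi-Fejér argument [8], and the comparison of two cluster points is Opial's [13]. Up to a linear change of variables, $\operatorname{Fix}Q$ is the extended solution set of [10], which Svaiter [16] used to study primal and dual iterates together. Replacing a composition of operators by their product and a cyclic shift is also a known device (see [4]). What we have not found in earlier work is the use of $Q$ in this convergence proof, where the single identity (3.3) supplies both the energy estimate and the identification of all the weak limits.
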